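# Accelerated Convergence Rates at Linear Cost per Iteration without a Proximity Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex function plus a sum of convex terms whose proximity operator is unavailable, and we count all of the work, inner iterations included. For a broad class of terms with unbounded curvature, we show that the accelerated rate $O(1/k^2)$ can be reached at linear average cost per iteration, up to logarithmic factors. The method is deterministic, solves no linear system, and lets each term decide when its own gradient is recomputed. It reduces the number of passes needed for accuracy $\varepsilon$ from order $\varepsilon^{-1}$ to nearly $\varepsilon^{-1/2}$ for overlapping sums of structured sparsity norms, for Poisson likelihoods and for channel capacity.

## 1 Introduction

Much of the progress in large-scale convex optimization has come from treating different parts of an objective differently. The standard model is

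$$\min_x\ f(x)=g(x)+h(x),\qquad h(x)=\sum_{j=1}^n h_j(x),\tag{1}$$

where all functions are convex and only $g$ has a Lipschitz-continuous gradient. A typical instance is overlapping group regularization,

$$h(x)=\sum_{j=1}^n\eta_j\|x_{G_j}\|,\tag{2}$$

where the $G_j$ are arbitrary sets of variables and $\|\cdot\|$ is the Euclidean norm.

Accelerated proximal-gradient methods solve (1) with an error of $O(1/k^2)$ after $k$ iterations [2, 3]. Each iteration calls the proximity operator of $h$, which must usually be approximated by an inner solver when the terms share variables. Schmidt, Le Roux and Bach [1] showed that the rate survives if the $k$-th proximal problem is solved to an accuracy slightly better than $1/k^4$.

That guarantee counts outer iterations. The experiments of [1] count inner iterations, and they exhibit a trade-off between the two. Call a *pass* the work of visiting each term $h_j$ once. Even if the inner solver has error $O(1/l^2)$ after $l$ passes, the schedule above spends about $k^3$ passes on $k$ outer iterations. The resulting bound is of order $\varepsilon^{-3/2}$ passes, which is worse than the $\varepsilon^{-1}$ obtained by smoothing [4]. We ask whether the accelerated rate can hold for the *total* cost.

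In this work, we show that it can. We do not try to compute the proximity operator quickly, and for the class that we treat this seems out of reach, since minimizing $h$ to high accuracy includes linear programming. We use two other observations:

- If the variables are non-negative, which for a norm can be arranged by splitting signs, then the weighted sum of iterates maintained by an accelerated method only increases. Each term can therefore see its argument change quickly only a limited number of times.
- These times differ from one term to another, but acceleration does not require the terms to be synchronized. Each can have its own clock, its own momentum and its own separable model.

Section 4 gives the method and its rate (Proposition 1). We apply it to structured sparsity for convex and strongly convex objectives (Propositions 2 and 3), and then to losses without a Lipschitz gradient (Proposition 4). Section 5 returns to the factorization problem of [1].

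## 2 Related Work

The effect of errors on accelerated proximal-gradient methods is analyzed in [1, 5], and the allocation of inner iterations in [6]. Li and Wang [7] obtain a total complexity of $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for conic polyhedral regularizers. Their constant depends on a quadratic growth property of the dual problem, and their assumption excludes (2). Exact operators are available for tree-structured groups and for $\ell_\infty$ groups; see [8].

Smoothing [4, 9] avoids the operator of $h$. With accelerated gradient sliding [10], it needs the optimal $O(\varepsilon^{-1/2})$ gradients of $g$, but $O(\varepsilon^{-1})$ passes over $h$, or $O(\varepsilon^{-1/2})$ passes under strong convexity. These orders are optimal for general bilinear saddle-point problems [11]. We go below them by using the fact that structured sparsity norms depend only on the magnitudes of the variables.

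A second line of work replaces Lipschitz continuity of the gradient by smoothness relative to a kernel such as an entropy [12, 13], and obtains the rate $O(1/k)$. The accelerated variants of [14] depend on a triangle-scaling gain, which for entropies is only measured after the run. Acceleration is impossible for general kernels [15], and even for the entropy [16], when the gradient of the whole objective is a black box. Our method is outside this model because it queries the terms separately.

For logarithmic losses and channel capacity, the classical multiplicative algorithms [17, 18] take $O(\varepsilon^{-1}\log d)$ passes in dimension $d$. The method of [19] for proportionally fair packing, the dual of the logarithmic problem, also has order $\varepsilon^{-1}$. The bounds we know with a better dependence on $\varepsilon$ pay a polynomial factor in the dimension or in a condition number. Scale-free acceleration with non-negative data is known for packing and covering programs [20] and for least squares [21].

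Several of our ingredients come from earlier work. Our outer iteration is the one in [22], and we analyze its extrapolation as an optimistic prediction, as in [23]. One surrogate per term is kept in [24]. Averaged prox-centers are used with two time scales in [25], and with several prescribed time scales in [26]. Lazy updates of increasing quantities are a standard tool for positive linear programs [27], and we detect threshold crossings as in [28]. What we add is a rule by which each term chooses its time steps from the trajectory, with a proof that this rule is both stable and cheap.

## 3 Notation and Assumptions

We first consider (1) on a box $\mathcal X=\prod_{i=1}^d[l_i,b_i]$ with $0<l_i\le b_i$. We fix $K\ge1$ such that $\log(b_i/l_i)\le K$ for all $i$. The box enters our bounds only through $K$, and it is absent from the problems of Propositions 2–4.

Each $h_j$ is convex and differentiable on the positive orthant, and depends only on a set $G_j$ of $r_j\geq1$ variables. It comes with a vector of weights $a_j\ge0$ whose support is $G_j$. We write

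$$|v|_j=\sum_i a_{ji}|v_i|,\qquad D_j(x,w)=\sum_i a_{ji}\Big(x_i\log\frac{x_i}{w_i}-x_i+w_i\Big).$$

We allow two types of terms. A term is of **type I** if it is twice continuously differentiable and there are $\lambda_j,\nu_j\ge0$ such that, for all $x>0$ and all $v$,

$$\langle v,h_j''(x)v\rangle\le\Big(\frac{\lambda_j}{|x|_j}+\frac{\nu_j}{|x|_j^2}\Big)|v|_j^2.\tag{3}$$

This covers $\phi(\langle a_j,x\rangle)$ whenever $0\le\phi''(s)\le\lambda_j/s+\nu_j/s^2$, whatever the number of variables. Examples are $\phi(s)=s\log s$ and $\phi(s)=-\log s$.

A term is of **type II** if, for all $x,y>0$,

$$h_j(x)\le h_j(y)+\langle h_j'(y),x-y\rangle+\frac{\lambda_j}{r_j}\sum_i a_{ji}\frac{(x_i-y_i)^2}{y_i}.\tag{4}$$

In this case we set $\nu_j=0$. Every function of $r_j$ variables that is $\beta$-smooth relative to $\sum_i x_i\log x_i$ is of type II, with unit weights and $\lambda_j=\beta r_j$.

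This class can express linear programs. With $\phi_j(s)=s\log(s/c_j)-s+c_j$, the function $h$ vanishes exactly when $\langle a_j,x\rangle=c_j$ for all $j$. Any system of linear equations over the unit cube can be given non-negative coefficients by adding the variables $1-x_i$.

The size of the problem is $m=d+\sum_jr_j$. We count operations in exact real arithmetic, with unit cost for the exponential, the logarithm and the scalar Lambert function. A method uses $P$ *passes* if it evaluates each $h_j'$ at most $P$ times. The notation $\widetilde O$ hides logarithmic factors.

## 4 Convergence Rates in Terms of the Total Cost

The method takes a point $x_0\in\mathcal X$ and integers $k,N\ge1$. Let $\delta=1/N$ and $t_0=e^{-K}$. A virtual time $t$ runs from $t_0$ to $1$. The functions $g,h_1,\dots,h_n$ hold separable convex *models* $q_0,q_1,\dots,q_n$, and we set

$$z(t)\in\arg\min_{z\in\mathcal X}\sum_{j=0}^nq_j(z),\qquad S(t)=t_0x_0+\int_{t_0}^tz(t')\,dt'.\tag{5}$$

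The output is $\hat x=S(1)\in\mathcal X$. The models change at finitely many times, so $z$ is piecewise constant and (5) is computed exactly.

Each function also holds its own *anchor* $w$, initially $x_0$. A term $h_j$ only reads and stores the coordinates in $G_j$. When a function is *refreshed* at time $t$, it reads $S=S(t)$, chooses a planned duration $\tau$, and evaluates its gradient at

$$y=\frac{S+\tau w}{t+\tau}.\tag{6}$$

It then keeps one model for a *period*. We write $\sigma$ for the time elapsed in the period and $Z=S(t+\sigma)-S(t)$. When the period ends, the anchor becomes $w^+$ and the function is refreshed again. All functions are refreshed at time $t_0$, and all periods stop at time $1$.

**The function $g$.** Its periods are the intervals between the times $t_i=t_0+(1-t_0)i^2/k^2$, $0\le i\le k$, and $\tau$ is the length of the interval. We use

$$\kappa=\frac{4L}{k^2},\qquad q_0(z)=\langle g'(y),z\rangle+\frac{\kappa}{2\tau}\|z-w\|^2,\qquad w^+=\frac Z\tau,$$

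where $L$ is the Lipschitz constant of $g'$.

**A term of type I.** With $s=|S|_j$, we use

$$\tau=\delta\Big(\frac1t+\frac{|w|_j}{s}\Big)^{-1},\qquad \kappa=48\delta^2\Big(\lambda_j+\frac{\nu_jt}{s}\Big),\qquad \chi=\frac{48\delta^2\nu_j}{s},$$

$$q_j(z)=\langle h_j'(y)-K\chi a_j,z\rangle+\frac\kappa\tau D_j(z,w),\qquad w^+=\Big(1-\frac\sigma\tau\Big)w+\frac Z\tau.$$

The period *must* end when $\sigma=\tau$ or $|Z|_j=2\delta s$. It *may* end earlier, but only once $|Z|_j\ge\delta s$. This slack makes the end of the period cheap to detect.

**A term of type II.** With $\theta=r_j\delta$ and $\kappa=48\delta^2\lambda_j$, we use

$$\tau=\min\Big\{\delta t,\ \theta\min_{i\in G_j}\frac{S_i}{w_i}\Big\},$$

$$q_j(z)=\langle h_j'(y),z\rangle+\frac{\kappa}{4\theta}\sum_ia_{ji}\frac{(z_i-w_i)^2}{S_i},\qquad w_i^+=w_i\exp\Big(\frac{Z_i-\sigma w_i}{2\theta S_i}\Big).$$

The period ends when $\sigma=\tau$ or when $Z_i=\theta S_i$ for some $i\in G_j$.

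If $q_1+\dots+q_n$ were replaced by $h$, this would be an accelerated proximal-gradient method of the form given in [22]. The refreshes that occur between two gradients of $g$ take the place of the inner solver.

We denote by (**H**) the following assumptions:

- $g$ is convex and $g'$ is $L$-Lipschitz;
- each $h_j$ is convex and of type I or II;
- $N\ge r_{\rm II}$, where $r_{\rm II}$ is the largest $r_j$ among terms of type II (zero if there are none).

**Proposition 1 (General terms - Convexity).** *Assume* (**H**). *For every $x\in\mathcal X$, we have*

$$f(\hat x)-f(x)\le e^{-K}\big(f(x_0)-f(x)\big)+\frac{2L\|x_0-x\|^2}{k^2}+\frac{48A+6480K^2B}{N^2},\tag{7}$$

*with*

$$A=\sum_{j=1}^n\Big(\lambda_j+\frac{\nu_j}{|x_0|_j}\Big)D_j(x,x_0),\qquad B=\sum_{j=1}^n\nu_j.$$

*The method uses $k$ gradients of $g$, at most $27KN$ passes, and $O((kd+KNm)\log m)$ other operations.*

All proofs are in the Appendix. The first term of (7) is made negligible by a logarithmic choice of $K$. The second is the usual bound for the accelerated method with an exact proximity operator. With $N=k$, the third also decreases as $1/k^2$, and an iteration costs $O(K)$ passes on average. The count of refreshes holds for every term, however the sets $G_j$ overlap.

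We now consider structured sparsity over $\mathbb R^d$. A norm is *absolute* if it is invariant under changes of sign of the coordinates. We call an absolute norm $\Omega_j$ on $\mathbb R^{G_j}$ *admissible with constant $\lambda_j$* if $\Omega_j\le\lambda_j\|\cdot\|_1$ and if it is a term of type I or II with this $\lambda_j$, unit weights and $\nu_j=0$. The Appendix verifies two families:

- The norm $\eta\|\cdot\|_p$ with $2\le p<\infty$ is admissible of type I, with $\lambda_j=\eta(p-1)r_j^{1-1/p}$.
- Every *subquadratic* norm, meaning an absolute norm for which $u\mapsto\Omega_j(\sqrt u)$ is concave, is admissible of type II. Here $\lambda_j=r_j\max_i\Omega_j(e_i)$, where the $e_i$ are the coordinate vectors.

The second family consists of the norms with a diagonal reweighted-$\ell_2$ formulation [8]. It includes the $\ell_p$-norms for $1\le p\le2$, the latent group norms and the trace Lasso. For a sum of admissible norms, we put

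$$h(x)=\sum_j\Omega_j(x_{G_j}),\qquad \Lambda=\Big\|\sum_j\lambda_j\mathbf 1_{G_j}\Big\|.\tag{8}$$

**Proposition 2 (Structured sparsity - Convexity).** *Let $g$ be convex with $L$-Lipschitz gradient and let $h$ be as in (8). Let $x_0\in\mathbb R^d$ and $R>0$, and assume that $f$ has a minimizer $x^*$ over $\mathbb R^d$ with $\|x_0-x^*\|\le R$. For $N\ge\max\{k,2r_{\rm II}\}$, the method applied to the positive and negative parts of $x$ returns $\hat x$ with*

$$f(\hat x)-f(x^*)\le\frac{5LR^2}{k^2}+\frac{100K\Lambda R}{N^2},\qquad K=\log\Big(2+N^2\sqrt d\,\Big(1+\frac{\|x_0\|_\infty}{R}\Big)\Big),\tag{9}$$

*at the cost stated in Proposition 1.*

Accuracy $\varepsilon$ thus requires $O(1+\sqrt{LR^2/\varepsilon})$ gradients of $g$, which is optimal even when $h=0$. Its dependence on the regularizer is $\widetilde O(r_{\rm II}+\sqrt{\Lambda R/\varepsilon})$ additional passes. Smoothing gives a bound of the same shape as (9), with $N$ in place of $N^2$.

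When $g$ is strongly convex, we restart the method.

**Proposition 3 (Structured sparsity - Strong convexity).** *In the setting of Proposition 2, assume that $g$ is $\mu$-strongly convex and that $0<\varepsilon\le\mu R^2/8$. The restarted method reaches accuracy $\varepsilon$ with $O(\sqrt{L/\mu}\,\log(\mu R^2/\varepsilon))$ gradients of $g$ and*

$$\widetilde O\Big(\sqrt{L/\mu}+r_{\rm II}+\frac{\sqrt\Lambda}{(\mu\varepsilon)^{1/4}}\Big)$$

*passes. The number of other operations is $O(m\log m)$ times this bound.*

The error now decreases as the fourth power of the number of passes, where smoothing gives the second. Taking $g(x)=\frac12\|x-y\|^2$ gives this rate for the proximal problem itself.

Finally, the terms $h_j$ may be losses rather than regularizers. In the next two cases, the bound does not depend on the magnitudes of the data.

**Proposition 4 (Logarithmic and entropic losses).** *Let $a_1,\dots,a_n$ be non-zero vectors in $\mathbb R^d_+$ and let $0<\varepsilon\le1$. Each of the following problems can be solved to additive accuracy $\varepsilon$, deterministically, in*

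$$O\big(m\,\varepsilon^{-1/2}\log^3(m/\varepsilon)\big)$$

*operations:*

1. *minimizing $\sum_ix_i-\sum_j\nu_j\log\langle a_j,x\rangle$ over $x\ge0$, where $\nu_j>0$ and $\sum_j\nu_j=1$;*
2. *maximizing the mutual information over the input distributions of the channel in which input $i$ gives output $j$ with probability $a_{ji}$.*

After a rescaling of the variables, the first problem is maximum likelihood for a Poisson linear model, with the error measured per observed count. It also covers log-optimal portfolios and maximum likelihood for mixture weights. The algorithms of [17, 18] have the bound $O(m\,\varepsilon^{-1}\log d)$ for these two problems.

## 5 Example

The experiments of [1] concern a CUR-like factorization of a matrix $W$. With a common regularization parameter, it reads

$$\min_X\ \frac12\|W-WXW\|_F^2+\eta\sum_{i=1}^{n_r}\|X^i\|+\eta\sum_{j=1}^{n_c}\|X_j\|,$$

where $X^i$ and $X_j$ are the rows and columns of $X$. Proposition 2 applies with $\Lambda=\eta\sqrt{n_rn_c}\,(\sqrt{n_r}+\sqrt{n_c})$. A refresh computes the norm of one row or one column, so a pass is comparable to one iteration of the block coordinate descent solver used in [1]. Omitting logarithmic factors, the guarantees depend on $\varepsilon$ as follows.

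| Method | Gradients of $g$ | Passes over $h$ |
|---|---|---|
| Inexact method of [1], with an $O(1/l^2)$ inner solver | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/2}$ |
| Smoothing [4, 9] | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Smoothing with sliding [10] | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Proposition 2 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

The constants differ. Suppose that the groups in (2) have at most $r$ variables and that each variable is in at most $\Delta$ groups. The regularizer contributes $O(MR/\varepsilon)$ passes to the smoothing bound, with $M^2=\Delta\sum_j\eta_j^2$. The Cauchy–Schwarz inequality gives $\Lambda\le rM$, so it contributes $\widetilde O(\sqrt{rMR/\varepsilon})$ passes to ours. Up to constants and logarithms, our bound is the better one as soon as smoothing needs more than $r$ passes.

This compares worst-case bounds only. We have not run numerical experiments.

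## 6 Discussion

The analysis of [1] asks that each proximal problem be solved accurately. Ours asks only that each term satisfy one inequality over each of its own periods, whatever the other terms do. Terms of different types can therefore be combined freely, for example a Poisson loss with an overlapping group penalty. A new type of term can be added by proving the same inequality for it.

Several questions remain. The constant $\Lambda$ grows with the size of the groups, and we do not know whether this is necessary for methods of this kind. The method is sequential, since a refresh of one term may trigger a refresh of another, so our bounds concern work and not parallel time. We have not optimized the numerical constants or studied rounding errors. Finally, total-variation penalties and $\ell_\infty$ groups are not covered, because they have kinks inside the orthant.

## Appendix: Proofs of the propositions

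Until the end of Section A.1.2, we consider one function $\phi\in\{g,h_1,\dots,h_n\}$ and drop the index $j$. For a period that starts at time $t$ and lasts $\sigma$, we put $\bar z=Z/\sigma\in\mathcal X$. We have $\sigma>0$ because $z$ is bounded. Integrals are over the period, and a superscript $+$ denotes a value at its end. At time $1$, we define $w^+$ and $\kappa^+$ by the same formulas as at a refresh.

We begin with two lemmas. The first bounds the cost of using one gradient for a whole period, even if the period ends earlier than planned.

**Lemma 1.** *Let $\ell(v)=\phi(y)+\langle\phi'(y),v-y\rangle$ and $\Phi(t)=t\,\phi(S(t)/t)$. For $\rho\ge0$, define*

$$v_\rho=\frac{S+\rho\bar z}{t+\rho},\qquad E(\rho)=(t+\rho)\big(\phi(v_\rho)-\ell(v_\rho)\big).$$

*For all $\rho\ge\sigma$ and $x\in\mathcal X$, we have*

$$\langle\phi'(y),Z-\sigma x\rangle\ge\Phi(t+\sigma)-\Phi(t)-\sigma\phi(x)-\frac\sigma\rho E(\rho),\tag{10}$$

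$$(t+\rho)(v_\rho-y)=\rho(\bar z-w)+(\tau-\rho)(y-w).\tag{11}$$

**Proof.** Since $\ell$ is affine and $\ell\le\phi$,

$$\langle\phi'(y),Z-\sigma x\rangle=\sigma\ell(\bar z)-\sigma\ell(x)\ge(t+\sigma)\ell(v_\sigma)-t\,\ell(v_0)-\sigma\phi(x).$$

The right-hand side equals $\Phi(t+\sigma)-\Phi(t)-\sigma\phi(x)-(E(\sigma)-E(0))$. The function $E$ is non-negative. It is also convex, being the perspective of $\phi-\ell$ along a line. Hence

$$E(\sigma)-E(0)\le\frac\sigma\rho\big(E(\rho)-E(0)\big)\le\frac\sigma\rho E(\rho),$$

which gives (10). Substituting $S=(t+\tau)y-\tau w$ in the definition of $v_\rho$ gives (11). ∎

**Lemma 2.** *The divergence $D$ is convex in each argument. For $x,z,w\in\mathcal X$, we have*

$$\langle\nabla_zD(z,w),z-x\rangle=D(x,z)-D(x,w)+D(z,w),\tag{12}$$

$$\frac{|x-w|^2}{2(|x|+|w|)}\le D(x,w)\le\min\big\{K|x|+|w|,\ K|x-w|\big\}.\tag{13}$$

**Proof.** Convexity and (12) follow by differentiation. For scalars $\alpha,\beta>0$, Taylor's formula gives

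$$\alpha\log\frac\alpha\beta-\alpha+\beta\ge\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}.$$

Summing and using Cauchy–Schwarz yields the lower bound. The left-hand side above is at most $\alpha\log(\alpha/\beta)+\beta$. Adding the same non-negative expression with $\alpha$ and $\beta$ exchanged shows that it is also at most $(\alpha-\beta)\log(\alpha/\beta)$. The upper bounds follow from $|\log(x_i/w_i)|\le K$. ∎

### A.1 General terms in the convex case

We now prove Proposition 1. Fix $x\in\mathcal X$. For $\phi=g$, let $D(x,w)=\frac12\|x-w\|^2$ and $\nu=0$; identity (12) still holds. At the endpoints of the periods, define

$$V=\Phi(t)+\kappa D(x,w).$$

#### A.1.1 Bounding one period

We show that the anchor stays in $\mathcal X$ and that, for any trajectory $z$ in $\mathcal X$,

$$\int\langle q'(z),z-x\rangle\ge V^+-V-\sigma\phi(x)-240K\nu\delta^3.\tag{14}$$

For $g$ and for type I, the anchor $w^+=(1-\sigma/\tau)w+(\sigma/\tau)\bar z$ is a convex combination of points of $\mathcal X$. Using (12) and Jensen's inequality in each argument of $D$, we get

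$$\frac\kappa\tau\int\langle\nabla_zD(z,w),z-x\rangle\ge\kappa D(x,w^+)-\kappa D(x,w)+\frac{\kappa\sigma}{\tau}D(\bar z,w).\tag{15}$$

**The function $g$.** In the $i$-th period we have $\sigma=\tau\le2i(1-t_0)/k^2$, so $\tau^2/t_i\le4/k^2$. By smoothness and (11),

$$E(\tau)\le\frac{L\tau^2}{2t_i}\|\bar z-w\|^2\le\kappa D(\bar z,w).$$

Adding (10) with $\rho=\tau$ to (15) gives (14).

**Type I.** Put $c=\lambda+\nu t/s$, so that $\kappa=48\delta^2c$. The definition of $\tau$ gives

$$\tau\le\delta t\le\delta,\qquad \tau|w|\le\delta s,\qquad \tau|y-w|\le\tau\Big(\frac st+|w|\Big)=\delta s,\tag{16}$$

where we used $y-w=\frac{t}{t+\tau}(S/t-w)$. Choose

$$\rho=\min\{\tau,\ 2\delta s/|\bar z|\}.$$

The stopping rule ensures that $\rho\ge\sigma$. We claim that

$$(t+\rho)|v_\rho-y|\le2\rho|\bar z-w|.\tag{17}$$

If $\rho=\tau$, this is immediate from (11). Otherwise $\rho|\bar z|=2\delta s$, and (16) gives

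$$\rho|\bar z-w|\ge\delta s\ge(\tau-\rho)|y-w|.$$

So (17) again follows from (11).

Both $|y|$ and $|v_\rho|$ are at least $s/(2t)$. Since $|\cdot|$ is linear on the orthant, the same bound holds on the segment between them. On this segment, the factor in (3) is therefore at most $4tc/s$. Taylor's formula and (17) yield

$$E(\rho)\le(t+\rho)\frac{2tc}{s}|v_\rho-y|^2\le\frac{8c}{s}\rho^2|\bar z-w|^2.$$

Since $\rho(|\bar z|+|w|)\le3\delta s$, the lower bound in (13) gives $\rho|\bar z-w|^2\le6\delta s\,D(\bar z,w)$. Hence

$$\frac{E(\rho)}\rho\le48c\,\delta\,D(\bar z,w)\le\frac\kappa\tau D(\bar z,w),$$

using $\tau\le\delta$. The last term of (15) thus pays for the last term of (10). Adding these two inequalities and the contribution of $-K\chi a$, we obtain

$$\int\langle q'(z),z-x\rangle\ge V^+-V-\sigma\phi(x)-(\kappa^+-\kappa)D(x,w^+)+K\chi\big(\sigma|x|-|Z|\big).$$

Because $s^+\ge s$, we have $\kappa^+-\kappa\le\chi\sigma$. By (13), $D(x,w^+)\le K|x|+|w^+|$. The terms in $|x|$ cancel, and the remaining loss is at most

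$$\chi\big(K|Z|+\sigma|w^+|\big)\le\chi(2K+3)\delta s\le240K\nu\delta^3.$$

Here we used $\sigma|w^+|\le\sigma|w|+|Z|\le3\delta s$ and $K\ge1$. This proves (14).

**Type II.** Put

$$u_i=\frac{Z_i-\sigma w_i}{2\theta S_i},\qquad Q=\sum_ia_i\frac{(\bar z_i-w_i)^2}{S_i}.$$

Both $Z_i$ and $\sigma w_i$ lie in $[0,\theta S_i]$, so $|u_i|\le1/2$. The change $w_i^+-w_i=w_i(e^{u_i}-1)$ has the sign of $\bar z_i-w_i$, and its magnitude is at most $2w_i|u_i|\le|\bar z_i-w_i|$. The anchor therefore stays in the box.

Writing $z_i-x_i=(z_i-w_i)+(w_i-x_i)$ and using Jensen's inequality,

$$\int\langle q'(z)-\phi'(y),z-x\rangle\ge\frac{\kappa\sigma Q}{2\theta}+\kappa\sum_ia_iu_i(w_i-x_i).$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, and then $\sigma w_i\le\theta S_i$, we have

$$\begin{aligned}D(x,w^+)-D(x,w)&=\sum_ia_i\big(w_i(e^{u_i}-1)-x_iu_i\big)\\&\le\sum_ia_iu_i(w_i-x_i)+\frac{\sigma Q}{4\theta}.\end{aligned}$$

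Together, these give

$$\int\langle q'(z)-\phi'(y),z-x\rangle\ge\kappa D(x,w^+)-\kappa D(x,w)+\frac{\kappa\sigma Q}{4\theta}.\tag{18}$$

By (4), (11) and $(t+\tau)y_i\ge S_i$,

$$\frac{E(\tau)}\tau\le\frac{\lambda\tau}{r}Q\le\frac{\lambda\delta}{r}Q\le\frac{\kappa Q}{4\theta}.$$

Adding (10) with $\rho=\tau$ to (18) proves (14).

#### A.1.2 Bounding the number of periods

We bound the length of any finite initial sequence of periods that end before time $1$. This also shows that refreshes cannot accumulate, so the method reaches time $1$.

**Type I.** Let $\omega=1/t+|w|/s=\delta/\tau$. Call a period *productive* if it multiplies $ts$ by at least $1+\delta/2$. The product $ts$ is increasing, starts at $e^{-2K}|x_0|$, and never exceeds $e^K|x_0|$. Since $\log(1+\delta/2)\ge\delta/3$, the number $P$ of productive periods is at most $9KN$.

In every period,

$$\omega^+\le\omega+\frac{|Z|}{\tau s}\le3\omega.$$

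In an unproductive period, $\sigma/t+|Z|/s<\delta/2$. Such a period cannot have ended early, so $\sigma=\tau$ and $w^+=Z/\tau$. It follows that

$$\tau\omega^+\le\frac\tau t+\frac{|Z|}{s}<\frac\delta2,$$

that is, $\omega^+<\omega/2$. Now $\omega$ starts at $2e^K$ and is always at least $1$. The number $U$ of unproductive periods therefore satisfies $2^U\le2e^K3^P$. Counting the final period, the total is at most

$$P+U+1\le2.6P+1.5K+2\le27KN.$$

**Type II.** By the stopping rule and the definition of $\tau$, each period that ends before time $1$ satisfies

$$1\le\frac{\sigma}{\delta t}+\frac1\theta\sum_{i\in G}\frac{Z_i+\sigma w_i}{S_i}.\tag{19}$$

We sum over periods, using $\alpha\le2\log(1+\alpha)$ for $\alpha\in[0,1]$. This applies to $\sigma/t\le\delta$, and to $Z_i/S_i\le\theta$ because $N\ge r$. Over the run, $t$ grows by a factor of at most $e^K$, and $S_i$ by a factor of at most $e^{2K}$. Hence

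$$\sum\frac\sigma t\le2K,\qquad\sum\frac{Z_i}{S_i}\le4K.$$

The sum of the $u_i$ over periods is the total change of $\log w_i$, which is at least $-K$. Thus

$$\sum\frac{\sigma w_i}{S_i}=\sum\frac{Z_i}{S_i}-2\theta\sum u_i\le6K.$$

By (19), the number of periods is at most $1+2K/\delta+10Kr/\theta\le13KN$.

#### A.1.3 Bounding the function values

The optimality condition in (5) gives

$$\sum_{j=0}^n\langle q_j'(z(t)),z(t)-x\rangle\le0$$

between refreshes. We integrate over $[t_0,1]$ and apply (14) to every period of every function. The values $V$ telescope separately for each function. Dropping the final divergences, which are non-negative, we get

$$0\ge f(\hat x)-t_0f(x_0)-(1-t_0)f(x)-\frac{2L}{k^2}\|x-x_0\|^2-48\delta^2A-27KN\cdot240K\delta^3B.$$

This is (7).

#### A.1.4 Bounding the running time

Up to a constant, the sum of the models has the form

$$\sum_i\Big(\frac\alpha2z_i^2+\beta_iz_i+\gamma_i(z_i\log z_i-z_i)\Big),\qquad\alpha,\gamma_i\ge0.$$

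If $\alpha,\gamma_i>0$, then $z_i$ is the projection on $[l_i,b_i]$ of $\frac{\gamma_i}{\alpha}W_0\big(\frac{\alpha}{\gamma_i}e^{-\beta_i/\gamma_i}\big)$, where $W_0$ is the Lambert function. The other cases are elementary. A refresh of $h_j$ changes $z_i$ only for $i\in G_j$. We store the last time at which $z_i$ changed and the value of $S_i$ at that time, so $S_i(t)$ is available in constant time.

It remains to detect the ends of periods. A term of type II places one alarm on each of its coordinates, at the level $(1+\theta)S_i$. A term of type I receives an alarm from coordinate $i$ each time $a_{ji}Z_i$ reaches a positive multiple of $\delta s/r_j$. It ends its period at the $r_j$-th alarm, or after time $\tau$ if that comes first. Before the $r_j$-th alarm we have $|Z|_j<2\delta s$, and at that alarm we have $|Z|_j\ge\delta s$. The stopping rule is therefore respected.

Each pair $(j,i)$ has one pending alarm, which is replaced when it rings or when $h_j$ is refreshed. An alarm is a level of $S_i$, and this level is unaffected by changes of $z_i$. Each coordinate keeps its levels in a heap. A global heap holds the planned ends of all periods and, for each coordinate, the time at which its lowest level would be reached at the current speed $z_i$. Simultaneous events are processed in any order.

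Changing one $z_i$ or one alarm costs $O(\log m)$. A period of $h_j$ thus costs $O(r_j\log m)$ operations, and a period of $g$ costs $O(d\log m)$. With Section A.1.2, this completes the proof of Proposition 1. ∎

### A.2 Structured sparsity in the convex case

#### A.2.1 Admissible norms

For $p\ge2$ and $x>0$ in $\mathbb R^r$, the second derivative of $\|\cdot\|_p$ in the direction $v$ is at most

$$(p-1)\|x\|_p^{1-p}\sum_ix_i^{p-2}v_i^2\le(p-1)\frac{\|v\|_p^2}{\|x\|_p}\le(p-1)r^{1-1/p}\frac{\|v\|_1^2}{\|x\|_1},$$

by Hölder's inequality. This is (3).

Now let $\Omega$ be subquadratic and $y>0$. Let $\gamma$ be a supergradient of $u\mapsto\Omega(\sqrt u)$ at $(y_i^2)_i$. Then

$$\Omega(x)\le\Omega(y)+\sum_i2\gamma_iy_i(x_i-y_i)+\sum_i\gamma_i(x_i-y_i)^2.$$

A convex function touched from above by a smooth function is differentiable at the point of contact, with the same gradient. Hence $2\gamma_iy_i=\partial_i\Omega(y)\le\Omega(e_i)$. This gives (4) with $\lambda=r\max_i\Omega(e_i)$. In both cases, $\Omega\le\lambda\|\cdot\|_1$ by the triangle inequality.

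#### A.2.2 Bounding the function values

We now prove Proposition 2. For $(u,v)\in\mathbb R^{2d}$ with $u,v>0$, let

$$\tilde f(u,v)=g(u-v)+h(u+v).$$

Absolute norms are monotone in the magnitudes of the coordinates, so $f(u-v)\le\tilde f(u,v)$.

The smooth part of $\tilde f$ has a $2L$-Lipschitz gradient. Each term keeps its type, with $2r_j$ variables, unit weights and constant $2\lambda_j$. For type I, this is the triangle inequality. For type II, it follows from

$$\frac{(\alpha+\beta)^2}{u_i+v_i}\le\frac{\alpha^2}{u_i}+\frac{\beta^2}{v_i}.$$

Let $\xi=R/(N^2\sqrt d)$ and $\mathcal X=[\xi,\ \xi+\|x_0\|_\infty+R]^{2d}$. The value of $K$ in (9) is valid for this box, and $e^{-K}\le1/N^2$. Define

$$\iota(x)=([x]_++\xi\mathbf 1,\ [x]_-+\xi\mathbf 1),$$

where $[x]_+$ and $[x]_-$ are the positive and negative parts of $x$. We run the method from $\iota(x_0)$, compare with $\iota(x^*)\in\mathcal X$, and return $\hat x=\hat u-\hat v$.

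We have $h(x)\le\sum_j\lambda_j\|x_{G_j}\|_1\le\Lambda\|x\|$, so $h$ is $\Lambda$-Lipschitz. For every $x$, this gives

$$\tilde f(\iota(x))\le f(x)+2\xi h(\mathbf 1)\le f(x)+\frac{2\Lambda R}{N^2}.$$

Since $-g'(x^*)\in\partial h(x^*)$, it also gives $f(x_0)-f(x^*)\le LR^2/2+2\Lambda R$.

For each $i$, the two corresponding entries of $\iota(x^*)-\iota(x_0)$ have magnitudes summing to $|x_i^*-x_{0,i}|$. Therefore $\|\iota(x^*)-\iota(x_0)\|\le R$, and (13) yields

$$A\le2K\sum_j\lambda_j\|(x^*-x_0)_{G_j}\|_1\le2K\Lambda R.$$

Substituting in (7), with $B=0$, we obtain

$$f(\hat x)-f(x^*)\le\frac{LR^2/2+4\Lambda R}{N^2}+\frac{4LR^2}{k^2}+\frac{96K\Lambda R}{N^2}.$$

Since $N\ge k$ and $K\ge1$, this implies (9). ∎

### A.3 Structured sparsity in the strongly convex case

We now prove Proposition 3. Let $R_i=2^{-i}R$ and $k=\lceil\sqrt{80L/\mu}\,\rceil$. Stage $i\ge0$ starts within distance $R_i$ of $x^*$. It applies Proposition 2 with the smallest $N_i\ge\max\{k,2r_{\rm II}\}$ for which

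$$\frac{100K\Lambda}{N_i^2}\le\frac{\mu R_i}{16}.$$

By (9), its output has error at most $\mu R_i^2/8$. By strong convexity, the output is within distance $R_{i+1}$ of $x^*$, and it starts the next stage.

We stop after the first stage with $\mu R_i^2/8\le\varepsilon$. There are $O(\log(\mu R^2/\varepsilon))$ stages, and each has $R_i^2\ge2\varepsilon/\mu$. All starting points have $\ell_\infty$-norm at most $\|x_0\|_\infty+2R$, so $K$ remains logarithmic. Thus

$$N_i=\widetilde O\Big(k+r_{\rm II}+\sqrt{\Lambda/(\mu R_i)}\Big)=\widetilde O\Big(k+r_{\rm II}+\sqrt\Lambda\,(\mu\varepsilon)^{-1/4}\Big).$$

Summing the costs of the stages gives the result. ∎

### A.4 Logarithmic and entropic losses

We now prove Proposition 4. In both problems $g$ is linear, so we take $L=0$ and $k=1$. All terms are of type I, and $h_j'$ costs $O(r_j)$ operations. The total cost is $O(KNm\log m)$, so it suffices to take $K=O(\log(m/\varepsilon))$ and $N=O(K/\sqrt\varepsilon)$.

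**Logarithmic losses.** The term $-\nu_j\log\langle a_j,x\rangle$ satisfies (3) with $\lambda_j=0$, and $B=1$. Optimizing along rays shows that a minimizer $x^*$ satisfies $\sum_ix_i^*=1$. Take

$$\mathcal X=\Big[\frac{\varepsilon}{3d},2\Big]^d,\qquad K=\log\frac{6d}\varepsilon,\qquad x_0=2\cdot\mathbf 1,\qquad x=x^*+\frac\varepsilon{3d}\mathbf 1.$$

The logarithmic terms are non-increasing in each variable. Hence $f(x)\le f(x^*)+\varepsilon/3$ and $e^{-K}(f(x_0)-f(x))\le2de^{-K}=\varepsilon/3$. Since $x\le x_0$, we have $D_j(x,x_0)\le|x_0|_j$, so $A\le1$. By (7),

$$f(\hat x)-f(x^*)\le\frac{2\varepsilon}3+\frac{6528K^2}{N^2}.$$

This is at most $\varepsilon$ for $N=\lceil140K/\sqrt\varepsilon\,\rceil$.

**Channel capacity.** Let $I(p)$ be the mutual information for the input distribution $p$, and let $C=I(p^*)\in[0,\log d]$ be its maximum. With $H_i=-\sum_ja_{ji}\log a_{ji}$, define

$$f(x)=\sum_i(H_i-1)x_i+\sum_j\langle a_j,x\rangle\log\langle a_j,x\rangle.$$

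Each term satisfies (3) with $\lambda_j=1$ and $\nu_j=0$. For a distribution $p$ and a scalar $s>0$,

$$f(sp)=s\big(\log s-1-I(p)\big)\ge-e^{I(p)},\tag{20}$$

with equality at $s=e^{I(p)}$. Take

$$\mathcal X=\Big[\frac\varepsilon{4d},d\Big]^d,\qquad K=\log\frac{4d^2}\varepsilon,\qquad x_0=\frac{\mathbf 1}d,\qquad x=\Big(1-\frac\varepsilon4\Big)e^Cp^*+\frac\varepsilon4x_0.$$

We have $f(x_0)\le0$, so convexity gives $f(x)\le-(1-\varepsilon/4)e^C$. Since $\sum_ja_{ji}=1$, (13) gives $A\le K\|x\|_1+1\le2Ke^C$. Using $e^{-K}\le\varepsilon/4$ in (7), we get

$$f(\hat x)\le-e^C\Big(1-\frac\varepsilon2-\frac{96K}{N^2}\Big).$$

For $N=\lceil\sqrt{768K/\varepsilon}\,\rceil$, the factor in parentheses is at least $1-5\varepsilon/8\ge e^{-\varepsilon}$. By (20), the distribution $\hat p=\hat x/\|\hat x\|_1$ satisfies $I(\hat p)\ge C-\varepsilon$. ∎

## References

[1] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

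[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[3] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

[4] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[5] S. Villa, S. Salzo, L. Baldassarre, and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.*, 2013.

[6] P. Machart, S. Anthoine, and L. Baldassarre. Optimal computational trade-off of inexact proximal methods. Preprint, 2012.

[7] H. Li and X. Wang. A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551, 2026.

[8] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.*, 2012.

[9] X. Chen, Q. Lin, S. Kim, J. Carbonell, and E. Xing. Smoothing proximal gradient method for general structured sparse learning. arXiv:1202.3708, 2012.

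[10] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.

[11] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[12] H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 2017.

[13] H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

[14] F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 2021.

[15] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.

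[16] J. Aguirre and D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. Preprint, 2026.

[17] T. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*, 1984. For the rate, see R. Zhao, Convergence rate analysis of the multiplicative gradient method for PET-type problems, *Oper. Res. Lett.*, 2023.

[18] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels; and R. Blahut. Computation of channel capacity and rate-distortion functions. Both in *IEEE Trans. Inf. Theory*, 1972.

[19] F. Criado, D. Martínez-Rubio, and S. Pokutta. Fast algorithms for packing proportional fairness and its dual. *NeurIPS*, 2022.

[20] Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Math. Program.*, 2019.

[21] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. *NeurIPS*, 2022.

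[22] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[23] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

[24] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

[25] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[26] J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

[27] N. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. Preprint, 2014.

[28] G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. *ACM Trans. Algorithms*, 2011.
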